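\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\begin{document}

\title{Bilinear Factor Matrix Norms and Schatten Quasi-Norms: A Proof by Gram--Schmidt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Schatten quasi-norms are useful low-rank regularizers, and they are much cheaper to minimize when expressed through norms of two factor matrices. Shang, Cheng, Liu, Luo and Lin based their robust PCA models on two such expressions: the double nuclear norm penalty equals the Schatten-$1/2$ quasi-norm, and the Frobenius/nuclear hybrid norm penalty equals the Schatten-$2/3$ quasi-norm. Existing proofs rely on trace inequalities, on log-majorization, or on inequalities for concave functions of singular values. We give a proof that needs none of these. One Gram--Schmidt orthogonalization writes each singular value of $UV^{T}$ exactly as a diagonal entry of $U$ times a diagonal entry of $V$, in suitable orthonormal bases. Both identities then follow from the inequality of arithmetic and geometric means for two or three numbers. No rank assumption on the factors is needed. Finally, we show that the same argument gives the known extension to any number of factors and all positive exponents.
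\end{abstract}}

\maketitle

\section{Introduction}
\label{intr}

\IEEEPARstart{L}{ow-rank} models such as robust principal component analysis (RPCA) need a workable substitute for the rank. A common choice is the Schatten-$p$ quasi-norm
\begin{equation*}
\|X\|_{S_{p}}=\Big(\sum\nolimits_{i}\sigma_{i}(X)^{p}\Big)^{1/p},\qquad 0<p<1,
\end{equation*}
where the $\sigma_{i}(X)$ are the singular values of $X$. The same formula gives the nuclear norm $\|X\|_{*}$ for $p=1$ and the Frobenius norm $\|X\|_{F}$ for $p=2$. Direct minimization calls for a large singular value decomposition (SVD) at every step. Shang \emph{et al.}~\cite{source} avoid this cost by means of the identities
\begin{align*}
2\|X\|^{1/2}_{S_{1/2}}&=\min_{X=UV^{T}}\big(\|U\|_{*}+\|V\|_{*}\big),\\
3\|X\|^{2/3}_{S_{2/3}}&=\min_{X=UV^{T}}\big(\|U\|^{2}_{F}+2\|V\|_{*}\big),
\end{align*}
which are the main results (Theorems 1 and 2) of their paper.

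Factors attaining these values can be read off from the SVD of $X$. The difficulty is to show that no other factors do better. For scalars this is the inequality of arithmetic and geometric means (AM--GM). For matrices the obstacle is that $\sigma_{i}(UV^{T})$ may exceed $\sigma_{i}(U)\sigma_{i}(V)$, so a term-by-term comparison fails. We compare with diagonal entries of the factors instead. In the right bases, the term-by-term comparison is an equality.

This paper does three things. 1) It proves both identities from the SVD, Gram--Schmidt orthogonalization and elementary inequalities for numbers and vectors. 2) It derives from them the quasi-norm property, which is also asserted in the two theorems, so that these are obtained in full. 3) It extends the argument to all positive exponents and any number of factors. The convergence analysis of the algorithms in~\cite{source} is a separate matter and is not treated here.

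\begin{table*}[t]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\caption{What each proof of the lower bounds uses besides the SVD and inequalities for numbers and vectors.}
\label{tab1}
\begin{tabular}{|l|p{0.72\textwidth}|}
\hline
Proof & Matrix arguments\\
\hline\hline
Shang \emph{et al.}~\cite{source} & Two positive semi-definite block matrices for each identity; von Neumann's trace inequality; a reversed trace inequality, proved with doubly stochastic matrices\\
\hline
Shang, Liu and Cheng~\cite{unified} & Alignment of the SVDs of $U$, $V$ and $X$; a concavity inequality between eigenvalues and diagonal entries; an upper bound on diagonal entries\\
\hline
Xu, Lin and Zha~\cite{xu} & Horn's product inequality (determinants and interlacing, or compound matrices); passage from log-majorization to power sums\\
\hline
This paper & One Gram--Schmidt orthogonalization (Lemma~\ref{lem1}); an upper bound on diagonal entries (Lemma~\ref{lem2})\\
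\hline
\end{tabular}
\end{table*}

\section{Related Work}
\label{back}
This section reviews the earlier proofs, which Table~\ref{tab1} compares, and the origin of the tools we use. No result quoted here is assumed later.

\subsection{Factored Forms of Schatten Quasi-Norms}
The prototype is the formula $2\|X\|_{*}=\min(\|U\|^{2}_{F}+\|V\|^{2}_{F})$, used for example in~\cite{srebro}. The versions for $p=1/2$ and $p=2/3$ were brought into rank minimization by Shang, Liu and Cheng~\cite{scalable}. Up to a rescaling of the factors, their lower bounds are cases of the classical H\"older inequality for Schatten classes; see McCarthy~\cite{mccarthy}.

The proof in~\cite{source} expands the trace of a product of two positive semi-definite block matrices. It estimates one term by von Neumann's trace inequality and another by a reversed version of it. The blocks contain the inverse singular values of one factor, so as written that factor must have full column rank. The proof in~\cite{unified} covers general exponents. It relates the singular vectors of $U$, $V$ and $X$, and uses the inequality $\sum_{i}\lambda_{i}(H)^{p}\leq\sum_{i}H_{ii}^{p}$ for positive semi-definite $H$ and $0<p\leq1$. Giampouras \emph{et al.}~\cite{giampouras} obtain a related column-wise formula from a subadditivity theorem for concave functions of singular values.

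The shortest earlier proof known to us is that of Xu, Lin and Zha~\cite{xu}. It quotes
\begin{equation}\label{horn}
\sum\nolimits_{i}\sigma_{i}(UV^{T})^{p}\leq\sum\nolimits_{i}\sigma_{i}(U)^{p}\sigma_{i}(V)^{p}
\end{equation}
from~\cite[Theorem 3.3.14]{topics}, after which only scalar inequalities remain. The work therefore lies in~\eqref{horn}. One first proves Horn's inequality~\cite{horn} for the product of the $k$ largest singular values, for every $k$, and then passes from products to power sums by a majorization theorem. The recent account of Kamber and Parhi~\cite{kamber} also goes through log-majorization.

\subsection{Triangular Forms of Matrix Products}
Making all factors of a product triangular by orthogonal changes of basis is a standard technique for computing its SVD; see Heath \emph{et al.}~\cite{heath} and De Moor and Van Dooren~\cite{demoor}. Lemma~\ref{lem1} below records the diagonal of such a form. It is also close to the first step of a usual proof of Horn's inequality~\cite[Section 3.3]{topics}, which restricts $V^{T}$ to the leading $k$ right singular vectors of the product, takes a polar decomposition, and then compares determinants. Lemma~\ref{lem2} is classical (cf.\ Fan~\cite{fan}). We claim neither lemma as new. Our contribution is the observation that the two together settle the problem, with no need for~\eqref{horn}. We have not found this proof in the literature.

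\section{Bilinear Factor Matrix Norm Identities}
\label{main}
This section contains the complete proofs of both theorems. Throughout, $X\in\mathbb{R}^{m\times n}$ has rank $r\leq d$, and the factors range over $U\in\mathbb{R}^{m\times d}$ and $V\in\mathbb{R}^{n\times d}$. We fix a compact SVD
\begin{equation*}
X=\sum_{i=1}^{r}\sigma_{i}a_{i}b_{i}^{T},\qquad\sigma_{i}>0,
\end{equation*}
with orthonormal families $(a_{i})$ and $(b_{i})$. Sums over $i$ are empty if $X=0$. The standard basis of $\mathbb{R}^{d}$ is $e_{1},\ldots,e_{d}$. A quasi-norm is a positive definite, absolutely homogeneous function that satisfies the triangle inequality up to a constant factor.

\subsection{Double Nuclear Norm Penalty}

\begin{definition}[\cite{source}]\label{def1}
The double nuclear norm penalty is
\begin{equation*}
\|X\|_{\textup{D-N}}=\min_{X=UV^{T}}\frac{1}{4}\big(\|U\|_{*}+\|V\|_{*}\big)^{2}.
\end{equation*}
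\end{definition}

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{the1}
For every $d\geq r$ this minimum is attained, and
\begin{equation*}
\|X\|_{\textup{D-N}}=\|X\|_{S_{1/2}}.
\end{equation*}
Moreover, $\|\cdot\|_{\textup{D-N}}$ is a quasi-norm.
\end{theorem}

Two lemmas serve for both theorems. The first splits each singular value into two numbers, and the second bounds the sums of those numbers.

\begin{lemma}\label{lem1}
If $X=UV^{T}$, then there are orthonormal vectors $w_{1},\ldots,w_{r}\in\mathbb{R}^{d}$ such that the numbers $u_{i}=a_{i}^{T}Uw_{i}$ and $v_{i}=b_{i}^{T}Vw_{i}$ are positive and
\begin{equation*}
\sigma_{i}=u_{i}v_{i},\qquad i=1,\ldots,r.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Put $y_{i}=V^{T}b_{i}$. Since $Uy_{i}=Xb_{i}=\sigma_{i}a_{i}$, the $y_{i}$ are linearly independent. Gram--Schmidt turns them into orthonormal vectors $w_{i}$ with $v_{i}=y_{i}^{T}w_{i}>0$ and
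\begin{equation*}
y_{i}-v_{i}w_{i}\in\operatorname{span}(y_{1},\ldots,y_{i-1}).
\end{equation*}
The matrix $U$ maps this span to $\operatorname{span}(a_{1},\ldots,a_{i-1})$, which is orthogonal to $a_{i}$. Hence
\begin{equation*}
0=a_{i}^{T}U(y_{i}-v_{i}w_{i})=\sigma_{i}-u_{i}v_{i},
\end{equation*}
and in particular $u_{i}>0$.
\end{IEEEproof}

\begin{lemma}\label{lem2}
For any matrix $M$ and any orthonormal families $(x_{i})$ and $(w_{i})$ of matching sizes,
\begin{equation*}
\sum_{i}x_{i}^{T}Mw_{i}\leq\|M\|_{*},\qquad\sum_{i}(x_{i}^{T}Mw_{i})^{2}\leq\|M\|^{2}_{F}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $M=\sum_{k}s_{k}f_{k}g_{k}^{T}$ be an SVD. Then
\begin{align*}
\sum_{i}x_{i}^{T}Mw_{i}&=\sum_{k}s_{k}\sum_{i}(x_{i}^{T}f_{k})(g_{k}^{T}w_{i}),\\
\sum_{i}(x_{i}^{T}Mw_{i})^{2}&\leq\sum_{i}\|Mw_{i}\|_{2}^{2}=\sum_{k}s_{k}^{2}\sum_{i}(g_{k}^{T}w_{i})^{2}.
\end{align*}
As $f_{k}$ and $g_{k}$ are unit vectors, each inner sum is at most $1$ by the inequalities of Cauchy--Schwarz and Bessel.
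\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{the1}]
For any factorization $X=UV^{T}$, Lemma~\ref{lem1}, AM--GM and Lemma~\ref{lem2} give, in turn,
\begin{equation*}
2\sum_{i}\sigma_{i}^{1/2}=2\sum_{i}\sqrt{u_{i}v_{i}}\leq\sum_{i}(u_{i}+v_{i})\leq\|U\|_{*}+\|V\|_{*}.
\end{equation*}
The two ends are equal for
\begin{equation}\label{opt1}
U=\sum_{i}\sigma_{i}^{1/2}a_{i}e_{i}^{T},\qquad V=\sum_{i}\sigma_{i}^{1/2}b_{i}e_{i}^{T},
\end{equation}
and these satisfy $UV^{T}=X$. This proves the identity.

By the identity, the penalty is positive definite, absolutely homogeneous and independent of $d$. Given $X_{1}$ and $X_{2}$, take optimal factorizations $X_{j}=U_{j}V_{j}^{T}$ and write
\begin{equation}\label{concat}
X_{1}+X_{2}=[U_{1}\;U_{2}]\,[V_{1}\;V_{2}]^{T}.
\end{equation}
We have $\|[U_{1}\;U_{2}]\|_{*}\leq\|U_{1}\|_{*}+\|U_{2}\|_{*}$: apply Lemma~\ref{lem2} to $[U_{1}\;0]$ and $[0\;U_{2}]$ with the singular vectors of their sum, and add. The same holds for $[V_{1}\;V_{2}]$. Thus $\|\cdot\|^{1/2}_{\textup{D-N}}$ is subadditive, and squaring gives $\|X_{1}+X_{2}\|_{\textup{D-N}}\leq2(\|X_{1}\|_{\textup{D-N}}+\|X_{2}\|_{\textup{D-N}})$.
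\end{IEEEproof}

\subsection{Frobenius/Nuclear Norm Penalty}
The second penalty needs only a different case of AM--GM.

\begin{definition}[\cite{source}]\label{def2}
The Frobenius/nuclear hybrid norm penalty is
\begin{equation*}
\|X\|_{\textup{F-N}}=\min_{X=UV^{T}}\Big[\frac{1}{3}\big(\|U\|^{2}_{F}+2\|V\|_{*}\big)\Big]^{3/2}.
\end{equation*}
\end{definition}

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{the2}
For every $d\geq r$ this minimum is attained, and
\begin{equation*}
\|X\|_{\textup{F-N}}=\|X\|_{S_{2/3}}.
\end{equation*}
Moreover, $\|\cdot\|_{\textup{F-N}}$ is a quasi-norm.
\end{theorem}

\begin{IEEEproof}
Let $X=UV^{T}$. By Lemma~\ref{lem1}, the three positive numbers $u_{i}^{2},v_{i},v_{i}$ have product $\sigma_{i}^{2}$. So AM--GM and Lemma~\ref{lem2} give
\begin{equation*}
3\sum_{i}\sigma_{i}^{2/3}\leq\sum_{i}(u_{i}^{2}+2v_{i})\leq\|U\|^{2}_{F}+2\|V\|_{*}.
\end{equation*}
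The two ends are equal for the factors
\begin{equation}\label{opt2}
U=\sum_{i}\sigma_{i}^{1/3}a_{i}e_{i}^{T},\qquad V=\sum_{i}\sigma_{i}^{2/3}b_{i}e_{i}^{T}.
\end{equation}
This proves the identity, and with it definiteness, homogeneity and independence of $d$. Now use~\eqref{concat} with factorizations that are optimal for this penalty. Since $\|[U_{1}\;U_{2}]\|^{2}_{F}=\|U_{1}\|^{2}_{F}+\|U_{2}\|^{2}_{F}$, the function $\|\cdot\|^{2/3}_{\textup{F-N}}$ is subadditive. Convexity of $t^{3/2}$ then gives $\|X_{1}+X_{2}\|_{\textup{F-N}}\leq\sqrt{2}\,(\|X_{1}\|_{\textup{F-N}}+\|X_{2}\|_{\textup{F-N}})$.
\end{IEEEproof}

The product forms of the two penalties~\cite{source,scalable} come from the same numbers $u_{i}$ and $v_{i}$.

\begin{property}\label{prop1}
For every $d\geq r$,
\begin{align*}
\|X\|_{\textup{D-N}}&=\min_{X=UV^{T}}\|U\|_{*}\|V\|_{*},\\
\|X\|_{\textup{F-N}}&=\min_{X=UV^{T}}\|U\|_{F}\|V\|_{*}.
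\end{align*}
\end{property}

\begin{IEEEproof}
Since $\sigma_{i}=u_{i}v_{i}$, the scalar H\"older inequality gives $\|X\|_{S_{1/2}}\leq(\sum u_{i})(\sum v_{i})$ and $\|X\|_{S_{2/3}}\leq(\sum u_{i}^{2})^{1/2}(\sum v_{i})$. Apply Lemma~\ref{lem2}. Equality holds for~\eqref{opt1} and~\eqref{opt2}, respectively.
\end{IEEEproof}

\section{Multiple Factors and General Exponents}
\label{ext}
The proofs in~\cite{unified,xu} yield more than Theorems~\ref{the1} and~\ref{the2}. This section, on which nothing above depends, shows that our argument loses none of that generality.

\begin{theorem}[\cite{unified,xu}]\label{the3}
Let $N\geq2$, $p_{1},\ldots,p_{N}>0$ and $1/p=\sum_{j}1/p_{j}$. Let $d_{0}=m$, $d_{N}=n$ and $d_{1},\ldots,d_{N-1}\geq r$. Then, with $M_{j}$ ranging over $\mathbb{R}^{d_{j-1}\times d_{j}}$,
\begin{equation*}
\|X\|^{p}_{S_{p}}=\min_{X=M_{1}\cdots M_{N}}\sum_{j=1}^{N}\frac{p}{p_{j}}\|M_{j}\|^{p_{j}}_{S_{p_{j}}}.
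\end{equation*}
\end{theorem}

Here Lemma~\ref{lem2} is needed for every exponent $q\geq1$. This version is also classical.

\begin{lemma}\label{lem3}
In the setting of Lemma~\ref{lem2}, $\sum_{i}|x_{i}^{T}Mw_{i}|^{q}\leq\|M\|^{q}_{S_{q}}$ for all $q\geq1$.
\end{lemma}

\begin{IEEEproof}
With the SVD of $M$ as before, put $c_{ik}=|x_{i}^{T}f_{k}|\,|g_{k}^{T}w_{i}|$. By Cauchy--Schwarz and Bessel, $\sum_{k}c_{ik}\leq1$ and $\sum_{i}c_{ik}\leq1$. Convexity of $t^{q}$, with the remaining weight placed at $0$, gives
\begin{equation*}
|x_{i}^{T}Mw_{i}|^{q}\leq\Big(\sum_{k}c_{ik}s_{k}\Big)^{q}\leq\sum_{k}c_{ik}s_{k}^{q}.
\end{equation*}
Now sum over $i$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{the3}]
The case $X=0$ is trivial, so let $r\geq1$. Put $W_{0}=[a_{1}\cdots a_{r}]$, $W_{N}=[b_{1}\cdots b_{r}]$ and $\Sigma=\operatorname{diag}(\sigma_{1},\ldots,\sigma_{r})$. For any $W_{j}\in\mathbb{R}^{d_{j}\times r}$ with orthonormal columns ($0<j<N$), the factors $W_{j-1}\Sigma^{p/p_{j}}W_{j}^{T}$ have product $X$ and attain the stated value. It remains to prove the lower bound for an arbitrary factorization $X=M_{1}\cdots M_{N}$.

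Suppose first that all $p_{j}\geq1$. For $j=N,\ldots,2$ in turn, choose $W_{j-1}$ by a thin QR factorization
\begin{equation*}
M_{j}W_{j}=W_{j-1}T_{j},
\end{equation*}
where $W_{j-1}$ has $r$ orthonormal columns and $T_{j}$ is upper triangular. Set $T_{1}=W_{0}^{T}M_{1}W_{1}$. Then $T_{j}=W_{j-1}^{T}M_{j}W_{j}$ for every $j$, and
\begin{equation*}
\Sigma=W_{0}^{T}XW_{N}=T_{1}T_{2}\cdots T_{N}.
\end{equation*}
Since $\Sigma$ is invertible, so is each $T_{j}$, and $T_{1}=\Sigma(T_{2}\cdots T_{N})^{-1}$ is upper triangular too. Hence $\sigma_{i}=\prod_{j}(T_{j})_{ii}$. AM--GM with weights $p/p_{j}$, followed by Lemma~\ref{lem3}, gives
\begin{equation*}
\sum_{i}\sigma_{i}^{p}\leq\sum_{j}\frac{p}{p_{j}}\sum_{i}|(T_{j})_{ii}|^{p_{j}}\leq\sum_{j}\frac{p}{p_{j}}\|M_{j}\|^{p_{j}}_{S_{p_{j}}}.
\end{equation*}

Smaller exponents are handled by factoring further, an idea also used in~\cite{unified}. Choose an integer $\ell\geq2$ with $\ell p_{j}\geq1$ for all $j$. From a compact SVD $M_{j}=F_{j}D_{j}G_{j}^{T}$, write $M_{j}$ as a product of $\ell$ matrices,
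\begin{equation*}
M_{j}=(F_{j}D_{j}^{1/\ell})\,D_{j}^{1/\ell}\cdots D_{j}^{1/\ell}\,(D_{j}^{1/\ell}G_{j}^{T}),
\end{equation*}
and give each of them the exponent $\ell p_{j}$. The new inner dimensions are $\operatorname{rank}(M_{j})\geq r$, and the reciprocals of the $\ell N$ exponents still add up to $1/p$. So the case already proved applies. Each of the $\ell$ pieces of $M_{j}$ contributes $\frac{p}{\ell p_{j}}\|M_{j}\|^{p_{j}}_{S_{p_{j}}}$ to its right-hand side, which gives the required bound.
\end{IEEEproof}

\section{Conclusions and Discussions}
\label{concl}
We have shown that the identities of~\cite{source} for the Schatten-$1/2$ and Schatten-$2/3$ quasi-norms reduce to their scalar cases, through the exact splitting $\sigma_{i}=u_{i}v_{i}$. The concave power is only ever applied to a product of numbers, and the matrix estimates involve only the convex norms of the factors. This is why no majorization or spectral concavity is needed. The argument does not even require the singular values to be ordered.

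The proof of Lemma~\ref{lem1} does not involve the penalty. It may therefore be useful for other factored regularizers, whenever a scalar inequality for the product $uv$ can be paired with a bound on diagonal entries like Lemma~\ref{lem3}.

\end{document}
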